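\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\R{{\mathbb{R}}}
\def\S{{\mathbb{S}}}
\def\e{{\mathbf{e}}}
\def\ffi{\varphi}
\renewcommand{\Im}{\mathrm{Im}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Helmholtz solutions with equal modulus]{Solutions of the Helmholtz equation with equal modulus: a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Jaming and P\'erez-Esteva lists four cases in which two solutions of $\Delta u+u=0$ with $|u|=|v|$ must satisfy $v=cu$ or $v=c\bar u$. We show that it is false in three of them, and we give a short proof of a corrected statement. The conclusion holds if one solution is real, or if both are rotationally symmetric about the same axis. Among zonal (ridge) functions, plane waves are the only exceptions. In dimension $2$ we find all the exceptions: they come from separation of variables, and do not occur if $u$ has a zero, or if $u$ is defined on the whole plane and tends to $0$ at infinity.
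\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks how much of a function is determined by its modulus once the function is known to lie in a given class; see \cite{GKR} for a survey. In optics, a natural class is that of monochromatic waves, whose intensity is easier to measure than their phase. This leads to the following question, raised by Jaming and P\'erez-Esteva \cite{JPE}.

\medskip

\noindent{\bf Problem.} {\sl Let $\Omega\subset\R^d$, $d\geq2$, be a connected open set containing $0$, and let $u,v:\Omega\to\C$ both satisfy
$$
\Delta w+w=0.\leqno(H)
$$
If $|u|=|v|$, must $v$ be $cu$ or $c\bar u$ for a constant $c$ of modulus $1$?}

\medskip

Two solutions with the same modulus will be called a {\em pair}, and a {\em trivial} pair if the answer is positive for them. The Main Theorem of \cite{JPE} asserts that a pair is trivial under any one of four hypotheses: $u$ and $v$ are real; $u$ has non-zero mean; $d=2$; $d\geq3$ and $u,v$ are zonal. The mean is taken over a sphere centered at $0$, and {\em zonal} means of the form $f(\scal{x,a})$ with $a\in\S^{d-1}$.

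{\em That theorem is false as stated, so it cannot be proved at full strength.} Indeed, for any $d\geq2$ and any $\Omega$, take
\begin{equation}
\label{eq:counter}
u(x)=e^{ix_1},\qquad v(x)=e^{ix_2}.
\end{equation}
Both functions solve $(H)$, have modulus $1$, are zonal, and have non-zero mean on all small spheres centered at $0$. Yet neither $v/u$ nor $v/\bar u$ is constant. This refutes the second, third and fourth cases.

The purpose of this note is to prove, by short arguments, what can be put in their place. A {\em plane wave} is a function $\alpha e^{i\scal{x,a}}$ with $\alpha\neq0$ and direction $a\in\S^{d-1}$. A function is {\em axial}, with axis $\R a$, if near $0$ it depends only on $|x|$ and $\scal{x,a}$. Every zonal function is axial, and so is every expansion in zonal spherical harmonics with a fixed pole, which is the wider sense of ``zonal'' at work in \cite[Section 3.3]{JPE}.

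\medskip

\noindent{\bf Main Theorem.} {\sl Let $u,v$ solve $(H)$ on $\Omega$, with $|u|=|v|$. The pair $(u,v)$ is trivial in each of the following cases:

\smallskip

{\rm(a)} $u$ is real valued;

{\rm(b)} $u$ and $v$ are axial with the same axis;

{\rm(c)} $u$ and $v$ are zonal, and are not two plane waves with non-parallel directions;

{\rm(d)} $d=2$ and $\Im(\bar u\nabla u)$ vanishes at some point of $\Omega$, as happens if $u$ has a zero;

{\rm(e)} $\Omega=\R^2$ and $u$ tends to $0$ at infinity.}

\medskip

Part (a) contains the real case of \cite{JPE}, and assumes nothing about $v$. The pairs excluded in (c) are never trivial, so (c) is sharp. For $d=2$, Theorem \ref{th:2d} describes all non-trivial pairs. As for the hypothesis on the mean, we shall see that every non-trivial pair satisfies it after a translation.

The proofs use no result of \cite{JPE}, and need neither spherical harmonics nor Bessel functions. They rest on two computations: $|u|$ determines the length of the current $\Im(\bar u\nabla u)$ and, in the plane, it determines $\partial_zu\,\partial_z\bar u$ up to a holomorphic function.

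The ingredients are classical. The current comes from quantum mechanics, and Pineau, Ramos and Taylor \cite{PRT} recently used it for phase retrieval in the time dependent Schr\"odinger equation. In (b) we recover a function of one variable from $|f|$ and $|f'|$, a problem studied by McDonald \cite{McD}. The holomorphic function of Section \ref{sec:d2} is modeled on the difference of the Hopf differentials of two isometric surfaces with the same mean curvature, as used by Lawson and Tribuzy \cite{LT}. Step 2 in the proof of Theorem \ref{th:2d} is the standard determination of separable coordinates in the plane \cite[Section 5.1]{MF}. Finally, conjugating one factor of a product is a familiar source of non-uniqueness in phase retrieval, see \cite{GKR}. We are not aware of an earlier correction of \cite{JPE}; our comments on that paper refer to its arXiv text.

Section \ref{sec:prel} introduces the current and locates the error in \cite{JPE}. Section \ref{sec:d3} proves (a), (b), (c) and discusses the mean. Section \ref{sec:d2} deals with the plane.

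\section{Preliminaries}
\label{sec:prel}

\subsection{Notations}

Solutions of $(H)$ are real analytic and $\Omega$ is connected. Hence a pair which is trivial on some ball is trivial on $\Omega$. From now on $(u,v)$ is a pair, and we discard the obvious case $u\equiv0$. We write
$$
\rho=|u|^2=|v|^2,\qquad j_u=\Im(\bar u\nabla u),
$$
and call $j_u$ the {\em current} of $u$. Thus $j_{\bar u}=-j_u$ and
\begin{equation}
\label{eq:current}
\bar u\nabla u=\tfrac12\nabla\rho+ij_u.
\end{equation}
On a ball where $\rho>0$ we can write $u=\sqrt\rho\,e^{i\ffi}$ with $\ffi$ real valued and analytic, and then $j_u=\rho\nabla\ffi$.

\subsection{Reduction to the currents}

\begin{lemma}
\label{lem:current}
We have $|j_u|=|j_v|$ on $\Omega$. If moreover $j_u=j_v$ on a ball or a segment on which $\rho>0$, then $v/u$ is a constant of modulus $1$ there.
\end{lemma}

\begin{proof}
By $(H)$, $\Delta\rho=2|\nabla u|^2-2\rho$. Taking squared norms in \eqref{eq:current} gives
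$$
|j_u|^2=\rho|\nabla u|^2-\tfrac14|\nabla\rho|^2=\rho^2+\tfrac12\rho\Delta\rho-\tfrac14|\nabla\rho|^2,
$$
which depends only on $\rho$. Where $\rho>0$, \eqref{eq:current} also gives
$$
\nabla\frac vu=\frac vu\left(\frac{\nabla v}{v}-\frac{\nabla u}{u}\right)=i\,\frac vu\,\frac{j_v-j_u}{\rho},
$$
whence the second assertion.
\end{proof}

\subsection{Products of Bessel functions}

This subsection only explains how \eqref{eq:counter} escapes the argument of \cite{JPE}. Outside the real case, that argument depends on \cite[Lemma 2.6]{JPE}, according to which an identity
$$
\sum_{n,m\geq0}c_{n,m}J_{n+\alpha}J_{m+\alpha}=0
$$
forces $c_{n,m}+c_{m,n}=0$. However, the recurrence $J_{\nu-1}(r)+J_{\nu+1}(r)=2\nu J_\nu(r)/r$ (see \cite[Section 3.2]{Wa}) yields
$$
(\alpha+2)(J_\alpha+J_{\alpha+2})J_{\alpha+2}=(\alpha+1)(J_{\alpha+1}+J_{\alpha+3})J_{\alpha+1},
$$
both sides being $2(\alpha+1)(\alpha+2)J_{\alpha+1}J_{\alpha+2}/r$. The faulty step in the proof of that lemma is the claim that the terms with a given value of $n+m$ must cancel among themselves.

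\section{The case of arbitrary dimension}
\label{sec:d3}

\subsection{The real case}

\begin{proof}[Proof of {\rm(a)}]
If $u$ is real then $j_u=0$. By Lemma \ref{lem:current}, $j_v=0$ as well, and $v=cu$ on any ball where $\rho>0$.
\end{proof}

\subsection{Solutions with non-zero mean}

If $u(0)\neq0$ then, by continuity, $u$ has non-zero mean on all small spheres centered at $0$. Now $(H)$ is invariant under translations, and the origin can be moved to any point where $u\neq0$. So every non-trivial pair has a translate with non-zero mean: this case of the theorem in \cite{JPE} is equivalent to the assertion that all pairs are trivial.

In the plane it is the opposite condition $u(0)=0$ that gives uniqueness, by (d). In higher dimension neither condition does.

\begin{example}
For $d\geq3$, the functions $e^{ix_3}(x_1\pm ix_2)$ form a non-trivial pair and vanish at $0$. For $d\geq4$, the functions
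$$
|x|^{-d/2-1}J_{d/2+1}(|x|)\,(x_1+ix_2)(x_3\pm ix_4)
$$
form a non-trivial pair on $\R^d$ and tend to $0$ at infinity. Thus (d) does not extend to $d\geq3$, nor (e) to $d\geq4$. We do not know whether (e) extends to $d=3$.
\end{example}

\subsection{The axial and zonal cases}

Choose coordinates $x=(y,t)\in\R^{d-1}\times\R$ in which the axis is $\{y=0\}$. Let $B\subset\Omega$ be a ball centered at $0$ on which the axial functions under consideration depend only on $|y|$ and $t$.

\begin{lemma}
\label{lem:axis}
An axial solution $w$ of $(H)$ which vanishes on an open segment of the axis in $B$ vanishes identically.
\end{lemma}

\begin{proof}
The function $(r,t)\mapsto w(r,0,\ldots,0,t)$ is analytic and even in $r$. Near a point of the segment we therefore have $w=\sum_{k\geq0}a_k(t)|y|^{2k}$, and $(H)$ becomes
$$
(2k+2)(2k+d-1)\,a_{k+1}=-a_k''-a_k .
$$
Since $a_0=0$, all the $a_k$ vanish. So $w=0$ on an open set, hence on $\Omega$.
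\end{proof}

\begin{proof}[Proof of {\rm(b)}]
By Lemma \ref{lem:axis}, $\rho>0$ on some open segment of the axis in $B$. On it $\nabla_yu=\nabla_yv=0$ by symmetry, so $j_u$ and $j_v$ are parallel to the axis. They have the same length by Lemma \ref{lem:current}. Hence either both vanish on the whole segment or, by continuity, $j_v=\pm j_u$ with a fixed sign on a smaller one. Replacing $v$ by $\bar v$ if necessary, we get $j_v=j_u$ on a segment, and so $v=cu$ on it by Lemma \ref{lem:current}. Now apply Lemma \ref{lem:axis} to $v-cu$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}]
Let $u=f(\scal{x,a})$ and $v=g(\scal{x,b})$ with $a,b\in\S^{d-1}$. If $b=\pm a$, then (b) applies. Otherwise $\nabla\rho$, being parallel to both $a$ and $b$, is zero. By $(H)$, $f(t)=\alpha e^{it}+\beta e^{-it}$ near $0$, and
$$
|f(t)|^2=|\alpha|^2+|\beta|^2+2\Re(\alpha\bar\beta e^{2it})
$$
is constant only if $\alpha\beta=0$. So $u$ is a plane wave with direction $\pm a$, and likewise $v$ is a plane wave with direction $\pm b$. This is the excluded case.
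\end{proof}

\section{The case of dimension $2$}
\label{sec:d2}

Write $z=x_1+ix_2$, $\partial=\frac12(\partial_{x_1}-i\partial_{x_2})$ and $\bar\partial=\frac12(\partial_{x_1}+i\partial_{x_2})$, so that $\Delta=4\partial\bar\partial$. To the pair $(u,v)$ we attach the function
$$
Q=\partial u\,\partial\bar u-\partial v\,\partial\bar v.
$$
On a disc where $\rho>0$, write $u=\sqrt\rho\,e^{i\ffi}$, $v=\sqrt\rho\,e^{i\psi}$ and put $s=(\ffi+\psi)/2$, $t=(\ffi-\psi)/2$. Thus
\begin{equation}
\label{eq:st}
u=\sqrt\rho\,e^{is}e^{it},\qquad v=\sqrt\rho\,e^{is}e^{-it}.
\end{equation}
We have $\partial u\,\partial\bar u=(\partial\sqrt\rho)^2+\rho(\partial\ffi)^2$, and similarly for $v$. Also $|\nabla\ffi|=|\nabla\psi|$ by Lemma \ref{lem:current}. Therefore
\begin{equation}
\label{eq:Q}
Q=4\rho\,\partial s\,\partial t,\qquad\scal{\nabla s,\nabla t}=0.
\end{equation}
Replacing $v$ by $\bar v$ exchanges $s$ and $t$ and does not change $Q$.

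\begin{lemma}
\label{lem:Q}
The function $Q$ has the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item It is holomorphic on $\Omega$.
\item If $Q\equiv0$, then the pair is trivial.
\item It vanishes at every point where $j_u$ vanishes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $(H)$, $4\bar\partial(\partial u\,\partial\bar u)=-u\,\partial\bar u-\bar u\,\partial u=-\partial\rho$. The same holds for $v$, so $\bar\partial Q=0$.

(ii) By \eqref{eq:Q}, one of the analytic functions $\partial s$, $\partial t$ vanishes on the disc. As $s$ and $t$ are real, one of them is constant, and \eqref{eq:st} gives $v=e^{2is}\bar u$ or $v=e^{-2it}u$ with a constant factor.

(iii) Suppose that $j_u(p)=0$, so that $j_v(p)=0$. If $\rho(p)>0$, then $\nabla\ffi(p)=\nabla\psi(p)=0$ and \eqref{eq:Q} gives $Q(p)=0$. If $\rho(p)=0$, then at $p$ the Leibniz rule gives $2\,\partial u\,\partial\bar u=\partial^2\rho=2\,\partial v\,\partial\bar v$.
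\end{proof}

\begin{proof}[Proof of {\rm(e)}]
Both $u$ and $v$ tend to $0$ at infinity. So do their gradients, by the standard interior estimate $|\nabla w(x)|\leq C\sup_{B(x,1)}|w|$ for solutions of $(H)$. The entire function $Q$ thus tends to $0$, and $Q\equiv0$ by Liouville's theorem.
\end{proof}

In particular, the planar statement of \cite{JPE} is true for Herglotz functions in the usual sense, $u(x)=\int_{\S^1}e^{i\scal{x,\theta}}f(\theta)\,\mathrm{d}\sigma(\theta)$ with $f\in L^2(\S^1)$, since these tend to $0$ at infinity.

We now determine all non-trivial pairs, which will also prove (d). By a {\em conformal coordinate} we mean an injective holomorphic function $\zeta=\xi+i\eta$ of $z$, defined near a point.

\begin{theorem}
\label{th:2d}
Two solutions $u,v$ of $(H)$ on $\Omega\subset\R^2$ form a non-trivial pair if and only if, near some point, in some conformal coordinate, and after replacing $v$ by $\bar v$ if necessary,
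\begin{equation}
\label{eq:sep}
u=X(\xi)\,Y(\eta),\qquad v=X(\xi)\,\overline{Y(\eta)},
\end{equation}
where neither $X$ nor $Y$ is a constant multiple of a real function.

In that case $j_u$ vanishes nowhere, and such a representation exists near every point of $\Omega$. If $\Omega=\R^2$, the coordinate can be taken affine.
\end{theorem}

\begin{proof}
If \eqref{eq:sep} holds, then $|u|^2=|v|^2$ on an open set, hence on $\Omega$, and neither $v/u=\overline Y/Y$ nor $v/\bar u=X/\overline X$ is constant. Conversely, let $(u,v)$ be a non-trivial pair. By Lemma \ref{lem:Q}, $Q\not\equiv0$, so the analytic function $\rho Q$ is not identically zero.

\smallskip

\noindent{\bf Step 1.} {\sl The variables separate near any point $p$ where $\rho Q\neq0$.}

\smallskip

Near $p$, let $\zeta$ be a primitive of a holomorphic square root of $iQ$. This is a conformal coordinate with $(\zeta')^2=iQ$. Since $2\partial=\zeta'(\partial_\xi-i\partial_\eta)$, and since conformal maps preserve orthogonality, \eqref{eq:Q} becomes
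$$
\rho\,(s_\xi-is_\eta)(t_\xi-it_\eta)=-i,\qquad s_\xi t_\xi+s_\eta t_\eta=0.
$$
Separating real and imaginary parts, we find
$$
s_\xi t_\xi=s_\eta t_\eta=0,\qquad\rho\,(s_\xi t_\eta+s_\eta t_\xi)=1.
$$
One of $s_\xi t_\eta$ and $s_\eta t_\xi$ is thus non-zero at $p$. Replacing $v$ by $\bar v$ if necessary, we may assume that $s_\xi t_\eta\neq0$ on a coordinate rectangle around $p$. On it $s_\eta=t_\xi=0$, so that $s=s(\xi)$, $t=t(\eta)$ and $\rho=1/\bigl(s'(\xi)t'(\eta)\bigr)$. Now \eqref{eq:st} is \eqref{eq:sep} with
$$
X=|s'|^{-1/2}e^{is},\qquad Y=|t'|^{-1/2}e^{it}.
$$
As $s'$ and $t'$ do not vanish, neither factor is a multiple of a real function.

\smallskip

\noindent{\bf Step 2.} {\sl There is a polynomial $P$ of degree at most $2$ with $iPQ=1$ on $\Omega$.}

\smallskip

Let $z=h(\zeta)$ be the inverse of the coordinate of Step 1. On the rectangle, $(H)$ reads
$$
\frac{X''(\xi)}{X(\xi)}+\frac{Y''(\eta)}{Y(\eta)}=-h'(\zeta)\overline{h'(\zeta)}.
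$$
The operator $\partial_\xi\partial_\eta=i(\partial_\zeta^2-\partial_{\bar\zeta}^2)$ annihilates the left side, so $h'''\,\overline{h'}=h'\,\overline{h'''}$. The holomorphic function $h'''/h'$ is therefore real, hence a constant $\kappa$. Put $P(z)=h'\bigl(\zeta(z)\bigr)^2$. The chain rule gives $P'=2h''\circ\zeta$ and $P''=2\kappa$, so $P$ is a polynomial of degree at most $2$. Finally, $iPQ=P\,(\zeta')^2=1$ near $p$, and this identity extends to $\Omega$ because $Q$ is holomorphic.

\smallskip

\noindent{\bf Step 3.} {\sl Conclusion.}

\smallskip

By Step 2, $Q$ has no zero in $\Omega$. By Lemma \ref{lem:Q}(iii), neither has $j_u$, and so neither has $u$. Hence Step 1 applies at every point. If $\Omega=\R^2$, then $P$ has no complex root, so $P$ and $Q$ are constant and $\zeta$ is affine.
\end{proof}

Part (d) follows, and the proof of the Main Theorem is complete.

\begin{remark}
We have $\mathrm{d}\zeta=\mathrm{d}z/\sqrt{P(z)}$, and the coefficient $\kappa$ of $z^2$ in $P$ is real. The coordinates are thus Cartesian, parabolic, polar or elliptic according as $P$ is constant, has degree $1$, has a double root or has two distinct roots. The pair \eqref{eq:counter} is of Cartesian type, with factors $e^{i(x_1+x_2)/2}$ and $e^{i(x_1-x_2)/2}$. A pair of polar type is given by the outgoing waves $H^{(1)}_1(r)e^{\pm i\theta}$, where $H_1^{(1)}$ is the Hankel function and $(r,\theta)$ are polar coordinates about a point outside $\Omega$. These tend to $0$ at infinity, so (e) fails as soon as one point is removed from the plane.
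\end{remark}

\end{document}
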